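\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nmin}{n_{\min}}

\begin{document}
\title{The threshold for perfect clustering in general stochastic blockmodels with up to $n^{1/2-\eps}$ blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic blockmodel graph can be clustered perfectly only if each vertex can be classified by an oracle who knows the model and the blocks of all other vertices. In this paper, we prove that this condition is also sufficient, up to a factor $n^{o(1)}$ in the oracle's error, for every blockmodel on $n$ vertices with at most $n^{1/2-\eps}$ blocks of comparable size. The matrix of edge probabilities is arbitrary, and neither this matrix nor the number of blocks need be known. We also show that the exponent $1/2$ cannot be improved, and we determine how many blocks can be perfectly clustered in a sparse random dot product graph.
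\end{abstract}

\section{Introduction}

Networks of neurons, of documents or of people contain groups of vertices that behave alike, and large networks contain many such groups. The stochastic blockmodel \cite{holland} describes them by a matrix $B$ of edge probabilities between $K$ blocks. A basic question is when the blocks can be recovered from the graph without a single error.

Lyzinski, Sussman, Tang, Athreya and Priebe \cite{lyzinski} proved that mean square error clustering of the adjacency spectral embedding is perfect when $B$ is positive semidefinite, the eigenvalues are well spaced, and the blocks are far enough apart. They noted that their theory allows $K$ to grow, and they proposed blockmodels as approximations to general random dot product graphs. Their conditions are sufficient but not necessary. Here we look for the exact condition, for arbitrary $B$ and for as many blocks as possible.

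There is one evident obstruction. Suppose that an oracle classifies each vertex knowing the parameters and the blocks of all other vertices, and let $R$ be its expected number of mistakes. If $R$ is large, perfect clustering should be impossible. For two symmetric blocks this is the only obstruction \cite{abh,mns}, and a spectral method reaches it \cite{afwz}. The same threshold principle holds for any fixed number of blocks at logarithmic degree, where $R$ is governed by the smallest Chernoff--Hellinger divergence between two blocks \cite{as1,as2,yun}; see \cite{abbe} for a survey and \cite{liu,zhou} for recent procedures. For growing $K$, sharp results are available in symmetric or assortative models with $K=n^{o(1)}$ \cite{agarwal,zhangzhou,gao}, and the planted partition model with polynomially many blocks is treated up to constant factors in \cite{chenxu}.

The usual proof finds a rough clustering and then corrects it one vertex at a time. It relies on a rough clustering being much easier to obtain than a perfect one. When $K$ is a power of $n$, however, both tasks can require information of order $\log n$ per vertex, and the constants must be compared for every $B$. Moreover, pairwise divergences no longer determine the threshold (see Example~\ref{ex:two}).

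We show that the oracle nevertheless gives the right answer, and we find where it ceases to do so:
\begin{itemize}
\item for $K\le n^{1/2-\eps}$ blocks of comparable size and every $B$, a single procedure is perfect with high probability if $R\le n^{-\eps}$, and no procedure is if $R/\log^3n\to\infty$ (see Theorems~\ref{t:main} and~\ref{t:conv});
\item for $K$ much larger than $\sqrt n\log n$, there are models with equal blocks in which $R\le n^{-10}$ and perfect clustering is impossible, even with known parameters (see Theorem~\ref{t:sharp});
\item and in a sparse random dot product graph, the number of blocks that can be perfectly clustered is given by a sphere packing density (see Theorem~\ref{t:rdpg}).
\end{itemize}
We make no assumption on the rank, signature, eigenvalues or sparsity of $B$, and its entries may equal $0$ or $1$.

Mean square error clustering is central to the proof. We show that the statistical distance between two labelings is essentially at least the average of two mean square error costs, each labeling being used to cluster the points of the other (see Lemma~\ref{lem:mse}). When the oracle succeeds, these costs outweigh the number of competing labelings (see Lemma~\ref{lem:geom}).

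We note that our procedure is not computationally efficient. With this many blocks, even the symmetric model is believed to have a gap between what is possible and what is possible in polynomial time \cite{chenxu,chin}.

\section{Setting and main theorem}

We first define the blockmodel and the oracle. We then state our main lemma and theorems, and illustrate them with two examples.

\subsection{Stochastic blockmodels}

\begin{definition}[Stochastic Blockmodel (SBM)]
A \emph{model} consists of a number of blocks $K$, a probability vector $\pi$ with $K$ positive entries, and a symmetric matrix $B\in[0,1]^{K\times K}$. The labels $\tau_1,\dots,\tau_n$ are independent with law $\pi$. Given $\tau$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $B_{\tau_i\tau_j}$. A partition of $[n]$ is a \emph{perfect clustering} if it coincides with the partition induced by $\tau$.
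\end{definition}

\subsection{The oracle}

Given $\tau_i=k$, the pairs $(\tau_j,A_{ij})$, $j\ne i$, are independent with law
\[
p_k(l,a)=\pi_l\,B_{kl}^{\,a}(1-B_{kl})^{1-a},\qquad l\in[K],\ a\in\{0,1\}.
\]

\begin{definition}[Oracle Risk]
Let $\err(N)=1-\sum_y\max_k\pi_k\,p_k^{\otimes N}(y)$ be the Bayes error for deciding among $p_1,\dots,p_K$ from $N$ observations, with prior $\pi$. The \emph{oracle risk} is $R=n\,\err(n-1)$.
\end{definition}

\subsection{Main theorems}

We define:
\begin{itemize}
\item $n_k=n\pi_k$ is the expected size of block $k$, and $\nmin=\min_kn_k$;
\item $\theta_{kl}=\arcsin\sqrt{B_{kl}}$ is the \emph{angle} of the Bernoulli law with mean $B_{kl}$;
\item $X_k=(\sqrt{n_l/2}\;\theta_{kl})_{l\in[K]}\in\Re^K$ is the \emph{position} of block $k$;
\item $D_{kl}=\|X_k-X_l\|^2$.
\end{itemize}
Fix $\eps\in(0,1)$, and let $\eta\in[1/n,1]$ depend on $n$ in any way. We call a model \emph{admissible} if
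\begin{enumerate}
\item[\bf(A0)] the block sizes satisfy $\nmin^3\ge n^{\eps}\sum_kn_k^2$, and
\item[\bf(A1)] the oracle risk satisfies $R\le\eta$.
\end{enumerate}
For equal blocks, (A0) says that $K\le n^{(1-\eps)/2}$. It also holds for arbitrary sizes with $\nmin\ge n^{(2+\eps)/3}$. Since $\sum_kn_k^2\ge n\,\nmin$, it always implies
\begin{equation}\label{eq:sizes}
\nmin\ge n^{(1+\eps)/2},\qquad K\le\bar K:=\lfloor n^{(1-\eps)/2}\rfloor .
\end{equation}

Throughout, $n$ is large, $c=\eps/100$ and $\gamma=1-5c$. In the statements of this section and in their proofs, constants $C$ and terms $o(\cdot)$, $O(\cdot)$ depend only on $\eps$. An event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$.

Our main lemma turns the success of the oracle into geometry.

\begin{lemma}\label{lem:geom}
In every admissible model,
\begin{align}
\sum_{l\ne k}n_l\,e^{-\gamma D_{kl}}&\le\nmin\,n^{-\eps/4}&&\text{for all }k\in[K],\label{eq:g1}\\
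\sum_{k}e^{-\gamma\|X_k-z\|^2}&\le C&&\text{for all }z\in\Re^K.\label{eq:g2}
\end{align}
In particular, $D_{kl}\ge\frac\eps4\log n$ for $k\ne l$.
\end{lemma}

\begin{theorem}[SBM]\label{t:main}
There is a clustering procedure, depending only on $A$, $\eps$ and $\eta$, which in every model satisfying \textup{(A0)} and \textup{(A1)} is perfect with probability at least $1-n^{o(1)}\eta$.
\end{theorem}

\begin{theorem}[Converse]\label{t:conv}
In every model satisfying \textup{(A0)}, every clustering procedure, even one that knows $K$, $\pi$ and $B$, fails to be perfect with probability at least
\[
\tfrac14\min\{1,\,R/\log^3n\}-n^{-2}.
\]
If $R/\log^3n\to\infty$, it fails with probability tending to one.
\end{theorem}

Thus, under (A0) and for $R\ge1/n$, the least possible probability of an imperfect clustering is $\min\{1,R\}$ up to a factor $n^{o(1)}$.

\begin{example}[Separated blocks]
Suppose that (A0) holds and $D_{kl}\ge2\log n$ for all $k\ne l$. Since $1-\cos x\ge0.4x^2$ for $|x|\le\pi/2$, the bound \eqref{eq:union} below gives $R\le nK\,n^{-1.6+o(1)}\le n^{-0.1+o(1)}$. Perfect clustering is therefore possible. In contrast with \cite{lyzinski}, no eigenvalue condition appears, and the required separation does not grow with $n/\nmin$.
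\end{example}

\begin{example}[Pairwise divergences do not suffice]\label{ex:two}
Take $K=\lfloor n^\kappa\rfloor$ equal blocks, where $0<\kappa<1/2$, and put $p=aK\log n/n$. Let $B=pI$ in one model and $B=p(\mathbf 1\mathbf 1^\top-I)$ in another. In both, any two rows differ in exactly two columns, where they read $(p,0)$ and $(0,p)$. So all tests between two blocks are equally hard in the two models.

In the first model the oracle is uncertain only about isolated vertices, and for these its posterior is nearly uniform. Hence $R=n^{1-a+o(1)}$. In the second its posterior is nearly uniform on the blocks in which the vertex has no neighbor, so $R=n^{1+o(1)}\min\{1,n^{\kappa-a}\}$. The thresholds are $a=1$ and $a=1+\kappa$, respectively.
\end{example}

\section{Proof of Theorem~\ref{t:main}}

We begin with some standard facts. The affinity of two laws $P$ and $Q$ is $\sum\sqrt{PQ}$. For Bernoulli laws whose angles differ by $x$ it equals $\cos x$, and $1-x^2/2\le\cos x\le e^{-x^2/2}$. So the affinity of $p_k$ and $p_l$ is
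\[
\alpha_{kl}=\sum_j\pi_j\cos(\theta_{kj}-\theta_{lj})\ge1-D_{kl}/n,
\]
and $\alpha_{kl}^{n-1}\ge\frac12e^{-D_{kl}}$ if $D_{kl}\le4\log n$. Next, consider any experiment with prior $\pi$, laws $Q_k$, posterior $\mu$ and Bayes error $e$. Then
\begin{equation}\label{eq:post}
e\le\E\sum_{k\ne l}\mu_k\mu_l\le2e,\qquad
\E\,\mu_k\mu_l\le\E\sqrt{\mu_k\mu_l}=\sqrt{\pi_k\pi_l}\,\sum\sqrt{Q_kQ_l}.
\end{equation}
In particular,
\begin{equation}\label{eq:union}
R\le n\sum_{k\ne l}\sqrt{\pi_k\pi_l}\;\alpha_{kl}^{n-1}.
\end{equation}

After proving Lemma~\ref{lem:geom}, we show that the oracle can be imitated with slightly wrong information. We then show how to select a labeling that supplies such information for most blocks. Alternating these two steps eliminates the remaining blocks.

\subsection{Geometry of the blocks}

Let $\psi_*$ be the oracle's Bayes rule, $P_k=p_k^{\otimes(n-1)}$ and $e_k=P_k(\psi_*\ne k)$, so that $R=\sum_kn_ke_k$. With sums over the common support of $p_k$ and $p_l$, put
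\[
a_{kl}=\sum\sqrt{p_kp_l}\,\log\frac{p_k}{p_l},\qquad b_{kl}=\sum\sqrt{p_kp_l}\,\log^2\frac{p_k}{p_l}.
\]
The elementary inequalities
\begin{equation}\label{eq:elem}
\Bigl|x-y-\sqrt{xy}\log\frac xy\Bigr|\le(\sqrt x-\sqrt y)^2,\qquad
\sqrt{xy}\log^2\frac xy\le4(\sqrt x-\sqrt y)^2
\end{equation}
give $n|a_{kl}|\le2D_{kl}$ and $nb_{kl}\le8D_{kl}$.

Let $\Lambda=\log(P_k/P_l)$, and let $Q$ be the product law proportional to $\sqrt{P_kP_l}$. Then
\[
e_k+e_l\ge\sum\min\{P_k,P_l\}=\alpha_{kl}^{n-1}\,\E_Qe^{-|\Lambda|/2},
\]
and $\E_Q|\Lambda|\le n|a_{kl}|/\alpha_{kl}+(nb_{kl}/\alpha_{kl})^{1/2}$. By Jensen's inequality, in any model,
\begin{equation}\label{eq:pair}
e_k+e_l\ge\exp\bigl(-D_{kl}-n|a_{kl}|-O(\sqrt{\log n})\bigr)\qquad\text{if }D_{kl}\le4\log n.
\end{equation}
We cannot afford the term $n|a_{kl}|$, which measures the asymmetry of the test. We remove it as in the zero-rate bound of coding theory \cite{sgb}, by the Ramsey method of \cite{komlos,bondaschi}. We give a direct proof, because our alphabet and likelihood ratios are unbounded.

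\begin{lemma}\label{lem:ramsey}
There is $N_0=N_0(\eps)$ such that, among any $N_0$ blocks whose positions lie in a ball of squared radius $t\le\log n$, two satisfy $e_k+e_l\ge e^{-2t}n^{-c}$.
\end{lemma}

\begin{proof}
Let $s\in(0,1)$ be a small constant and $M=\lceil s^{-2}\rceil$. Implied constants in this proof are absolute. All pairs have $D_{kl}\le4\log n$. Color the pair $k<l$ by the integer parts of $n(1-\alpha_{kl})/(s^2\log n)$ and $na_{kl}/(s^2\log n)$. The number of colors is bounded in terms of $s$. If $N_0$ is large, Ramsey's theorem gives $3M$ blocks all of whose pairs have the same color.

The matrix $G_{kl}=\sum p_k^{1/2+\mathrm is}p_l^{1/2-\mathrm is}$ is positive semidefinite with unit diagonal, and $|G_{kl}-\alpha_{kl}-\mathrm isa_{kl}|\le s^2b_{kl}/2$. Hence there are $h\in[0,4\log n]$ and $a\in\Re$ such that, for $k<l$ among our blocks,
\[
na_{kl}=a+O(s^2\log n),\qquad n(G_{kl}-1)=-h+\mathrm isa+O(s^2\log n).
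\]
Let $\omega$ be a primitive cube root of unity, and let $v_k$ equal $1$, $\omega$ and $\omega^2$ on the first, second and last $M$ blocks. Since $\sum_kv_k=0$,
\[
0\le\sum_{k,l}v_k\bar v_l\,n(G_{kl}-1)=3Mh\pm\sqrt3\,saM^2+O(M^2s^2\log n),
\]
and the two choices of $\omega$ give both signs. Therefore $|a|=O(s\log n)$.

The average of $D_{kl}$ over pairs of distinct blocks is at most $2t\cdot3M/(3M-1)\le2t+s^2\log n$. Apply \eqref{eq:pair} to a closest pair and take $s$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Split the affinity of $P_k$ and $P_l$ according to whether $\psi_*=l$. The Cauchy--Schwarz inequality gives $\alpha_{kl}^{n-1}\le\sqrt{P_k(\psi_*=l)}+\sqrt{e_l}$. Since $e_k\le1/\nmin$, a second application and (A0) give
\[
\sum_{l\ne k}n_l\,\alpha_{kl}^{n-1}\le\Bigl(e_k\sum_ln_l^2\Bigr)^{1/2}+\sqrt{nR}\le2\nmin n^{-\eps/2}.
\]
If $D_{kl}\le3\log n$, then $e^{-\gamma D_{kl}}\le2n^{15c}\alpha_{kl}^{n-1}$. The other terms of \eqref{eq:g1} add up to at most $n^{1-3\gamma}$. This proves \eqref{eq:g1}.

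Let $N=N(t)$ be the number of positions within squared distance $t\le\log n$ of $z$. At least half of these blocks have $e_k\le2/(N\nmin)\le2n^{-\eps}/N^2$, by \eqref{eq:sizes}. So Lemma~\ref{lem:ramsey} yields $N(t)\le2N_0+2e^tn^{-(\eps-c)/2}$. The sum in \eqref{eq:g2} is then at most
\[
\int_0^{\log n}\gamma e^{-\gamma t}N(t)\,dt+Kn^{-\gamma}\le2N_0+o(1).\qedhere
\]
\end{proof}

\subsection{Classifying one vertex}

From now on, $\delta=(\log\log n)^{-1/2}$. We first show that the oracle can spare some of its data.

\begin{lemma}\label{lem:fewer}
If $N=\lfloor(1-4\delta)n\rfloor$ and $K\le n$, then $\err(N)\le n^{o(1)}\err(n-1)+n^{-8}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the posterior after $N$ observations. By \eqref{eq:post}, the pairs with $\alpha_{kl}^N\le n^{-10}$ contribute at most $n^{-8}$ to $\E\sum_{k\ne l}\mu_k\mu_l\ge\err(N)$. For every other pair, the laws of the remaining observations have affinity at least $n^{-50\delta}$. Given the first $N$ observations, the conditional error probabilities $e_k'$ of $\psi_*$ therefore satisfy $e_k'+e_l'\ge\frac12n^{-100\delta}$ for such a pair. The result follows from
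\[
\err(n-1)=\E\sum_k\mu_ke_k'\ge\frac12\,\E\sum_{k\ne l}\mu_k\mu_l(e_k'+e_l').\qedhere
\]
\end{proof}

If $B$ has zeros, one mislabeled neighbor can make the true block appear impossible. We therefore clip the likelihood ratios, following Huber \cite{huber}.

\begin{lemma}\label{lem:robust}
Take an admissible model, a set $J\subset[n]$, and a labeling $\sigma:J\to[K]$ that uses each label $l$ at least $(1-\delta)n_l$ times. There are a rule $\psi:\{0,1\}^J\to[K]$ and numbers $\beta_k$ with $\sum_kn_k\beta_k\le n^{o(1)}\eta$ such that the following holds. If the $Y_j$ are independent Bernoulli variables with angles $\vartheta_j$, and
\[
\sum_{j\in J}(\vartheta_j-\theta_{k\sigma_j})^2\le5,
\]
then $\Pr(\psi(Y)\ne k)\le\beta_k$.
\end{lemma}

\begin{proof}
Let $q_{kj}$ be the Bernoulli law with mean $B_{k\sigma_j}$, and put $\Gamma=1/\delta$. For a pair $k\ne l$, let $\lambda_j(a)$ be $\log(q_{kj}(a)/q_{lj}(a))$ clipped to $[-\Gamma,\Gamma]$, with $\log(0/0)=0$. Define
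\[
S_{kl}(y)=\log(\pi_k/\pi_l)+\sum_j\lambda_j(y_j).
\]
Since $S_{lk}=-S_{kl}$, at most one $k$ has $S_{kl}(y)>0$ for all $l\ne k$. Let $\psi(y)$ be this $k$ if it exists, and $1$ otherwise.

Fix $k\ne l$. Put $h_j^2=\sum_a(\sqrt{q_{kj}(a)}-\sqrt{q_{lj}(a)})^2$ and $L_{kl}=\max\{\sum_jh_j^2,\log n\}$. Call an outcome $a$ at coordinate $j$ \emph{extreme} if $q_{kj}(a)>e^\Gamma q_{lj}(a)$. Then
\begin{equation}\label{eq:clip}
\sqrt{q_{kj}(a)}\,|\lambda_j(a)|\le C\Gamma h_j,\qquad q_{kj}(\text{extreme})\le2h_j^2,
\end{equation}
where the first bound follows by treating $|\lambda_j(a)|\le1$ and $|\lambda_j(a)|>1$ separately. At outcomes that are not extreme, $\lambda_j$ is at least the unclipped log-likelihood ratio.

\emph{Removing the perturbation.} Couple each $Y_j$ maximally with a variable $Y_j'\sim q_{kj}$, independently over $j$. With $t_j=|\vartheta_j-\theta_{k\sigma_j}|$, we have $\Pr(Y_j\ne Y_j')\le t_j(2\sqrt{q_{kj}(a)}+t_j)$ for both values of $a$. Thus $Z=\sum_j|\lambda_j(Y_j)-\lambda_j(Y_j')|$ has independent terms in $[0,2\Gamma]$, and
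\[
\E Z\le C\Gamma\sum_j(t_jh_j+t_j^2)\le C\Gamma\sqrt{L_{kl}}.
\]
For $x=\sqrt\delta L_{kl}$, Chernoff's bound gives
\[
\Pr(Z\ge x)\le(e\,\E Z/x)^{x/(2\Gamma)}\le(\log n)^{-x/(8\Gamma)}\le n^{-10}.
\]
We may therefore take
\[
\beta_k=\Pr\bigl(S_{kl}(Y')\le\sqrt\delta L_{kl}\text{ for some }l\ne k\bigr)+n^{-9}.
\]

\emph{Distant pairs.} By \eqref{eq:clip}, $\E e^{-\lambda_j(Y_j')/2}\le1-h_j^2/2+2e^{-\Gamma/2}h_j^2\le e^{-h_j^2/4}$. By Markov's inequality, each $l$ with $L_{kl}>100\log n$ contributes at most $n^{-10}$ to $\beta_k$.

\emph{Close pairs.} Suppose that $L_{kl}\le100\log n$. Let $S^\circ$ be the sum of $\lambda_j(Y_j')$ over the coordinates whose outcome is not extreme. Then $\E e^{-S^\circ}\le\prod_j(1+2h_j^2)\le n^{200}$. Using also \eqref{eq:clip} and Chernoff's bound, we find that outside an event of probability $2n^{-10}$,
\begin{equation}\label{eq:typ}
S^\circ\ge-210\log n,\qquad\sum_j\lambda_j(Y_j')^2\le C\Gamma^2\log n.
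\end{equation}

Now erase each coordinate of $Y'$ independently with probability $\delta$, and let $\mu$ be the posterior given the remaining coordinates. Condition on a value of $Y'$ for which some close $l$ satisfies both \eqref{eq:typ} and $S_{kl}(Y')\le\sqrt\delta L_{kl}$. For this $l$ there are at most $C\delta\log n$ extreme coordinates, since each adds $\Gamma$ to $S_{kl}$. All of them are erased with probability at least $\delta^{C\delta\log n}=n^{-o(1)}$. Independently, with probability at least $1/2$ by Chebyshev's inequality, the remaining part of $S^\circ$ is at most
\[
(1-\delta)S^\circ+C\Gamma\sqrt{\log n}\le S^\circ+o(\log n).
\]
When both events occur, $\log(\mu_k/\mu_l)\le S_{kl}(Y')+o(\log n)\le o(\log n)$, and so $1-\mu_k\ge n^{-o(1)}$. We conclude that $\beta_k\le n^{o(1)}\E(1-\mu_k)+n^{-8}$, the expectation being taken under label $k$. Averaging over $k$ and using \eqref{eq:post} gives
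\[
\sum_k\pi_k\beta_k\le n^{o(1)}e'+n^{-8},
\]
where $e'$ is the Bayes error of the experiment with erasures.

With overwhelming probability, at least $(1-3\delta)n_l$ coordinates of each label $l$ remain, while a sample from $\pi$ of size $N=\lfloor(1-4\delta)n\rfloor$ contains no more than this. The experiment with erasures can then simulate $N$ observations of the oracle. Hence $e'\le\err(N)+n^{-9}$, and Lemma~\ref{lem:fewer} completes the proof.
\end{proof}

\subsection{Selecting a labeling}

Fix a nonrandom set $V\subset[n]$ with $|V|\ge(1-\delta/10)n$. Let $V_0$ consist of its first $\lceil n^{1-c}\rceil$ vertices, let $V_1=V\setminus V_0$, and put $r=n^{-1/2-\eps/4}$. We use the edges within $V_0$ to attach parameters to a labeling, and the edges within $V_1$ to compare labelings.

A labeling of $V_0$ \emph{fits} a model if it takes values in $[K]$, uses each label $k$ between $(1-\delta/10)\pi_k|V_0|$ and $(1+\delta/10)\pi_k|V_0|$ times, and has observed edge densities $\hat B_{kl}$ with $|\arcsin\hat B_{kl}^{1/2}-\theta_{kl}|\le r$ for all $k,l$. For each labeling of $V_0$ that fits some admissible model, choose one such model.

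\begin{definition}[Candidate]
A labeling $\sigma$ of $V$ is a \emph{candidate} if its restriction $\sigma_0$ to $V_0$ fits an admissible model and, writing $K^\sigma,n_k^\sigma,\theta^\sigma,X^\sigma$ for the quantities of the model chosen for $\sigma_0$, the labeling $\sigma$ takes values in $[K^\sigma]$ and uses each label $k$ between $(1-\delta)n_k^\sigma$ and $(1+\delta)n_k^\sigma$ times in $V_1$.
\end{definition}

By Chernoff's bound, an empirical angle based on $N$ pairs is wrong by more than $r$ with probability at most $2e^{-Nr^2}$. For the true labels we have $N\ge n^{1+\eps-2c}/4$ with overwhelming probability. Therefore, if the true model is admissible, then with overwhelming probability
\begin{equation}\label{eq:true}
\tau_0\text{ fits the true model},\qquad\tau\text{ is a candidate},\qquad\max_{k,l}|\theta^\tau_{kl}-\theta_{kl}|\le2r.
\end{equation}

For candidates $\sigma,\sigma'$ and $i,j\in V_1$, put
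\[
g_{ij}=\bigl(|\theta^\sigma_{\sigma_i\sigma_j}-\theta^{\sigma'}_{\sigma_i'\sigma_j'}|-4r\bigr)_+^2,\qquad H(\sigma,\sigma')=\frac12\sum_{i<j}g_{ij}.
\]
Let $W(\sigma\mid\sigma')=\sum_IW_I$ be the mean square error cost of clustering the positions given by $\sigma$ into the classes $I\subset V_1$ of $\sigma'$; that is,
\[
W_I=\min_z\sum_{i\in I}\|X^\sigma_{\sigma_i}-z\|^2=\frac1{2|I|}\sum_{i,j\in I}\|X^\sigma_{\sigma_i}-X^\sigma_{\sigma_j}\|^2.
\]
In each class of $\sigma'$ fix a most frequent $\sigma$-label, and in each class of $\sigma$ a most frequent $\sigma'$-label. Call a vertex of $V_1$ \emph{stray} if, in one of its two classes, it does not carry this label. If $m$ vertices of $I$ lack the most frequent $\sigma$-label, then at least $m|I|$ ordered pairs in $I$ have different $\sigma$-labels. Lemma~\ref{lem:geom} thus gives
\begin{equation}\label{eq:stray}
W_I\ge\tfrac\eps8\,m\log n.
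\end{equation}

\begin{lemma}\label{lem:mse}
For any two candidates,
\[
H(\sigma,\sigma')\ge\frac{1-2c}2\bigl(W(\sigma\mid\sigma')+W(\sigma'\mid\sigma)\bigr),
\]
and the number of stray vertices is at most $H(\sigma,\sigma')$.
\end{lemma}

\begin{proof}
Write $w$ for the sum of the two costs and $m$ for the number of stray vertices. By \eqref{eq:stray}, $m\le Cw/\log n$, so the second assertion follows from the first.

Let $I$ be the class of $\sigma'$ with label $k$, and $J$ the class of $\sigma$ with label $l$. On the rectangle $I\times J$, the angle $\xi_i=\theta^\sigma_{\sigma_il}$ depends only on the row, and the angle $\zeta_j=\theta^{\sigma'}_{k\sigma_j'}$ only on the column. Hence, for every real $b$,
\begin{equation}\label{eq:rect}
\sum_{(i,j)\in I\times J}(\xi_i-\zeta_j-b)^2\ge|J|\sum_{i\in I}(\xi_i-\bar\xi)^2+|I|\sum_{j\in J}(\zeta_j-\bar\zeta)^2,
\end{equation}
where bars denote means. The difference $\xi_i-\zeta_j$ takes a single value $z_0$ on the pairs with no stray vertex. Take $b=z_0$ if such pairs exist and $|z_0|\le8r/c$, and take $b=0$ otherwise. Then
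\[
g_{ij}\ge(1-c)(\xi_i-\zeta_j-b)^2-Cr^2\,\mathbf 1\{i\text{ or }j\text{ is stray}\}.
\]
For pairs with no stray vertex this holds by the choice of $b$. For the others it follows from $|\xi_i-\zeta_j-b|\le\sqrt{g_{ij}}+4r+|b|$.

Sum over all rectangles, using \eqref{eq:rect}, $|J|\ge(1-\delta)n_l^\sigma$ and $|I|\ge(1-\delta)n_k^{\sigma'}$. By the definition of the positions,
\[
\sum_{i,j\in V_1}g_{ij}\ge2(1-c)(1-\delta)w-Cnr^2m=2(1-c-o(1))\,w.
\]
It remains to remove the diagonal. We have $g_{ii}\le3$. If $i$ is not stray, then by \eqref{eq:sizes} at least $n^\eps/2$ other vertices $j$ share both of its labels, and these have $g_{ij}=g_{ii}$. So the left side is at most $(4+o(1))H(\sigma,\sigma')+3m$, and the lemma follows.
\end{proof}

Two labelings $\sigma,\sigma'$ of $V$ are \emph{$u$-close} if there are a union $U$ of classes of $\sigma$ and a union $U'$ of classes of $\sigma'$, each with at most $u$ vertices, such that $\sigma$ and $\sigma'$ induce the same partition of $V\setminus(U\cup U')$. Any two labelings are $n$-close.

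\begin{lemma}\label{lem:count}
Fix a candidate $\sigma'$ and a labeling $\sigma_0$ of $V_0$. Summing over the candidates $\sigma$ that extend $\sigma_0$ and are $u$-close to $\sigma'$, we have
\[
\sum_\sigma e^{-(1-3c)W(\sigma\mid\sigma')}\le\exp\bigl(C\bar K\log n+Cun^{-\eps/4}\bigr).
\]
\end{lemma}

\begin{proof}
The model is fixed by $\sigma_0$, so we omit its superscript. Call a class $I\subset V_1$ of $\sigma'$ \emph{pure} if one $\sigma$-label, its dominant label, covers at least a fraction $1-c$ of it. Otherwise call it \emph{mixed}.

Let $s=\lceil1/c\rceil$. If $z$ is the mean of the positions of $s$ independent uniform vertices of $I$, then $\E\sum_{i\in I}\|X_{\sigma_i}-z\|^2=(1+1/s)W_I$, as in \cite{inaba}. So each mixed class has a center $z_I$, a mean of $s$ positions, with $W_I\ge(1-c)\sum_{i\in I}\|X_{\sigma_i}-z_I\|^2$.

The \emph{pattern} of $\sigma$ records the set $\mathcal U$ of $\sigma$-labels that make up $U$, the set $U'$, the dominant label of each pure class, and the center of each mixed class. There are at most $e^{C\bar K\log n}$ patterns. Fix one that occurs. We bound the sum over its labelings by a product of sums, one for each class.

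For a mixed class, \eqref{eq:stray} gives $W_I\ge\frac{c\eps}8|I|\log n$, and so
\[
e^{-(1-3c)W_I}=e^{-cW_I}e^{-(1-4c)W_I}\le n^{-c^2\eps|I|/8}\prod_{i\in I}e^{-\gamma\|X_{\sigma_i}-z_I\|^2}.
\]
By \eqref{eq:g2}, the sum of the right side over the labels in $I$ is at most $1$.

For a pure class with dominant label $k$, we have $W_I\ge(1-c)\sum_{i\in I}D_{k\sigma_i}$. By \eqref{eq:g1} its sum is at most $(1+n^{-\eps/4})^{|I|}$. We use this bound when $I\subset U'$ or $k\in\mathcal U$. These classes contain at most $3u$ vertices in all.

Consider the remaining pure classes. Because the partitions agree outside $U\cup U'$, these classes have distinct dominant labels $k\notin\mathcal U$, and every other label occurring in them belongs to $\mathcal U$. Also $|I|\le2n_k$ and $|\mathcal U|\,\nmin\le2u$. By \eqref{eq:g1}, the product of their sums is at most
\[
\exp\Bigl(\sum_{l\in\mathcal U}\sum_{k\notin\mathcal U}2n_ke^{-\gamma D_{kl}}\Bigr)\le\exp(4un^{-\eps/4}).\qedhere
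\]
\end{proof}

We compare candidates by robust tests, in the manner of Le Cam and Birg\'e \cite{birge}. For each pair $i<j$ in $V_1$ with $g_{ij}>0$, move the angles $\theta^\sigma_{\sigma_i\sigma_j}$ and $\theta^{\sigma'}_{\sigma_i'\sigma_j'}$ towards each other, each by $2r$. Let $T(\sigma,\sigma')$ be the likelihood ratio of $\sigma$ to $\sigma'$ on these pairs, computed with the moved angles. Let $\varpi(\sigma)=\prod_I(|I|/|V_1|)^{|I|}$, the product being over the classes of $\sigma$ in $V_1$. We say that $\sigma$ \emph{beats} $\sigma'$ if
\[
\varpi(\sigma)\,T(\sigma,\sigma')\ge\varpi(\sigma').
\]
Of any two candidates, at least one beats the other.

\begin{proposition}\label{prop:select}
Suppose that the true model is admissible. Fix $u\le n$ and put $v=(\bar K+un^{-c})\log^2n$. With overwhelming probability, \eqref{eq:true} holds and $\tau$ is beaten by no candidate $\sigma$ that is $u$-close to it and has $H(\sigma,\tau)>v$.
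\end{proposition}

\begin{proof}
Condition on $\tau_0$ and on the edges within $V_0$, and assume that $\tau_0$ fits the true model. This fixes the set of candidates. The probability of any given labeling $\tau$ of $V_1$ is at most $\varpi(\tau)$. Grouping labelings by their class sizes shows that $\sum\varpi\le(n+1)^{\bar K}$ over labelings of $V_1$.

Given a candidate $\tau$, each factor of $\E\sqrt{T(\sigma,\tau)}$ is an affine function of the true edge probability, increasing in the direction of the angle of $\sigma$. By \eqref{eq:true} it is at most its value at the moved angle of $\tau$, which is $\cos\sqrt{g_{ij}}$. Markov's inequality gives
\[
\Pr(\sigma\text{ beats }\tau\mid\tau)\le\sqrt{\varpi(\sigma)/\varpi(\tau)}\;e^{-H(\sigma,\tau)}.
\]
If $H>v$, then $e^{-H}\le e^{-cv}e^{-(1-c)H}$. By Lemma~\ref{lem:mse} and the inequality $\sqrt{xy}\le x+y$, the probability that $\tau$ is a candidate and is beaten as described is at most
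\[
e^{-cv}\sum_{\sigma_0}\sum_{\sigma,\tau}\Bigl(\varpi(\tau)e^{-(1-3c)W(\sigma\mid\tau)}+\varpi(\sigma)e^{-(1-3c)W(\tau\mid\sigma)}\Bigr).
\]
Here the inner sum is over $u$-close pairs of candidates extending $\sigma_0$ and $\tau_0$. By Lemma~\ref{lem:count} it is at most $\exp(C\bar K\log n+Cun^{-\eps/4})$.

Each class of a candidate has at most a fraction $2n^{-c}$ of its vertices in $V_0$. So any $\sigma_0$ that contributes is obtained from $\tau_0$ by renaming the labels and then changing at most $4un^{-c}$ entries. The whole expression is thus at most $\exp(-cv+C(\bar K+un^{-c})\log n)\le e^{-cv/2}$.
\end{proof}

\subsection{The procedure}

\begin{proof}[Proof of Theorem~\ref{t:main}]
A \emph{guess} on a vertex set is a symmetric relation on it. A guess is \emph{$u$-correct} for a labeling $\sigma$ if there is a union $U$ of classes of $\sigma$, with $|U|\le u$, such that distinct $i,j\notin U$ are related exactly when $\sigma_i=\sigma_j$. If one guess is $u$-correct for two labelings, then they are $u$-close. Put $q=\lceil\log n\rceil$ and
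\[
u_0=n,\qquad v_t=(\bar K+u_tn^{-c})\log^2n,\qquad u_{t+1}=20q^2v_t.
\]

We define a guess of each level $t$ on a vertex set, using only the edges within that set. The guess of level $0$ is arbitrary. To form the guess of level $t+1$ on $V^+$, split $V^+$ into $q$ nonrandom folds of nearly equal size. For each pair of folds, let $V$ be the rest of $V^+$ and make the following \emph{run}.
\begin{enumerate}
\item List the candidates on $V$ for which the guess of level $t$ on $V$ is $u_t$-correct.
\item Select a listed candidate $\hat\sigma$ that is beaten by no listed candidate $\sigma$ with $H(\sigma,\hat\sigma)>v_t$.
\item Label each vertex of the two folds from its edges to $V_1$, using the rule of Lemma~\ref{lem:robust} for the labeling $\hat\sigma$ and its model.
\end{enumerate}
If step 2 is impossible, label the two folds arbitrarily. Relate two vertices if they receive the same label in the first run that leaves out both.

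The output is the guess of level $t_*=\lceil2/c\rceil$ on $[n]$ if this is an equivalence relation, and any partition otherwise. There are $n^{o(1)}$ runs in all, and every set $V$ that occurs has at least $(1-3/q)^{t_*}n\ge(1-\delta/10)n$ vertices. We may thus assume that the conclusion of Proposition~\ref{prop:select} holds in every run, and that each block $k$ has $(1+o(1))n_k$ vertices.

We show by induction that the guesses of level $t$ are $u_t$-correct for $\tau$, outside events of total probability $n^{o(1)}\eta$. This is trivial for $t=0$. Consider a run whose guess of level $t$ is $u_t$-correct for $\tau$. Then $\tau$ is listed, and every listed candidate is $u_t$-close to it. By Proposition~\ref{prop:select}, $\tau$ could be selected in step 2, and it beats every listed $\sigma$ with $H(\sigma,\tau)>v_t$. Hence $H(\hat\sigma,\tau)\le v_t$.

For the pair $\hat\sigma,\tau$, call $i\in V_1$ \emph{sound} if it is not stray and $\sum_{j\ne i}g_{ij}\le1$. By Lemma~\ref{lem:mse}, at most $5v_t$ vertices are not sound. Call a true block \emph{good} if more than half of its vertices in $V_1$ are sound. The other blocks contain at most $10v_t$ vertices of $V_1$, and so at most $20v_t$ vertices in all.

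The sound vertices of a good block $k$ share a $\hat\sigma$-label $\phi(k)$. The map $\phi$ is injective, and $n_k\le3n^{\hat\sigma}_{\phi(k)}$. Taking a sound vertex $i$ of the block and using \eqref{eq:true}, we obtain
\[
\sum_{j\in V_1}\bigl(\theta_{k\tau_j}-\theta^{\hat\sigma}_{\phi(k)\hat\sigma_j}\bigr)^2\le\frac{\pi^2}4+\sum_{j\ne i}(\sqrt{g_{ij}}+6r)^2\le5.
\]
The candidate $\hat\sigma$, the good blocks and $\phi$ are determined by the labels and edges within $V$. Given these, a vertex of the two folds has label $k$ with probability $\pi_k$, and it then has independent edges to $V_1$ with angles $\theta_{k\tau_j}$. By Lemma~\ref{lem:robust}, the expected number of such vertices that lie in a good block $k$ and are not labeled $\phi(k)$ is at most
\[
\sum_{k\text{ good}}n_k\beta_{\phi(k)}\le3\sum_ln_l^{\hat\sigma}\beta_l\le n^{o(1)}\eta.
\]
If no run on $V^+$ has such a vertex, the guess of level $t+1$ is right outside blocks of total size at most $20q^2v_t=u_{t+1}$. This completes the induction.

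Finally, $u_{t+1}\le n^{c/2}\bar K+n^{-c/2}u_t$, so $u_{t_*}\le2n^{c/2}\bar K+1<\sqrt n$. Every block has more than $\sqrt n$ vertices. The exceptional set is therefore empty, and the clustering is perfect.
\end{proof}

\section{Proof of Theorem~\ref{t:conv}}

We give the procedure extra information, and show that several labels remain undetermined.

\begin{proof}[Proof of Theorem~\ref{t:conv}]
Let $S$ consist of the first $\lceil n/\log^3n\rceil$ vertices. Reveal the labels outside $S$ and all edges with an endpoint outside $S$. With overwhelming probability, each label $l$ occurs outside $S$ between $n_l/2$ and $(1-\frac12\log^{-3}n)n_l$ times. Condition on such labels.

With overwhelming probability, the oracle's sample contains at least as many vertices of each label. So the Bayes error for classifying $i\in S$ from its edges to $[n]\setminus S$ is at least $R/n-n^{-9}$. Independently for each $i\in S$, draw $\tau_i'$ from the corresponding posterior. Call $i$ \emph{ambiguous} if $\tau_i\ne\tau_i'$ and $D_{\tau_i\tau_i'}\le20\log n$. The laws of these edges under labels $k$ and $l$ have affinity at most $e^{-D_{kl}/2}$. By \eqref{eq:post}, each vertex of $S$ is ambiguous with probability at least $R/n-n^{-7}$, independently of the others.

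Reveal all the unordered pairs $\{\tau_i,\tau_i'\}$. Fix an integer $t\ge1$ and suppose that at least $t$ vertices are ambiguous. Reveal all labels except those of the first $t$ of them. By symmetry between $\tau_i$ and $\tau_i'$, the $2^t$ remaining labelings are equally likely. They induce distinct partitions, since every block meets $[n]\setminus S$.

Only the edges within $S$ remain to be observed. With overwhelming probability, each label $l$ has been revealed in $S$ at most $2n_l/\log^3n$ times. Changing one hidden label then changes the angles of these edges by amounts whose squares sum to at most $120/\log^2n$. It therefore changes their law by at most $11/\log n$ in total variation. The conditional probability of a perfect clustering is thus at most $2^{-t}+11t/\log n$.

Taking $t=1$ and using $1-e^{-x}\ge0.6\min\{1,x\}$ for $x\ge0$ gives the first assertion. If $R/\log^3n\to\infty$, the number of ambiguous vertices tends to infinity in probability, so $t$ can be taken arbitrarily large.
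\end{proof}

\section{More than $\sqrt n$ blocks}

We next show that Theorem~\ref{t:main} fails just beyond $\sqrt n$ blocks. The oracle is told the names of the blocks as well as their members. With many blocks, the names can carry information that the graph does not. The mechanism is that of a high-dimensional mixture with unknown centers \cite{ndaoud}.

\begin{theorem}[Many blocks]\label{t:sharp}
Let $K$ be even, with $K/(\sqrt n\log n)\to\infty$ and $K\le n/\log^2n$. There are models with $K$ equally likely blocks and $R\le n^{-10}$ in which every procedure, even one that knows the model, is perfect with probability tending to zero.
\end{theorem}

\begin{proof}
Write the labels as $(a,s)$ with $0\le a<K/2$ and $s=\pm1$. Call the two labels with $a=0$ \emph{special} and the others \emph{ordinary}. Put $\lambda^2=30\log n/n$. Two ordinary vertices are adjacent exactly when their labels are equal. Two special vertices are adjacent with probability $1/2$. A special and an ordinary vertex, with signs $s$ and $s'$, are adjacent with probability $(1+\lambda ss')/2$.

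If $k$ is ordinary and $l\ne k$, then $B_{kk}=1$ and $B_{lk}\le3/4$, so $\alpha_{kl}\le1-1/(8K)$. For the two special labels, $\alpha_{kl}\le1-(1-2/K)\lambda^2/2$. Hence $R\le n^{-10}$ by \eqref{eq:union}.

Draw independent uniform signs $\xi_a$. Reveal $a_i$ for every vertex $i$, and $t_j=\xi_{a_j}s_j$ for every ordinary vertex $j$. This determines the edges between ordinary vertices, while $\xi$ and the vector $s$ of special signs remain independent and uniform. With probability tending to one, the number $N_a$ of vertices with first coordinate $a$ lies between $n/K$ and $4n/K$ for every $a$.

Let $Q_s$ be the conditional law, given $s$, of the edges between special and ordinary vertices, and let $Q$ be the uniform law. Expanding the square with two independent copies of $\xi$ gives
\[
\sum\frac{Q_s^2}Q=\prod_{a\ge1}\E(1+\lambda^2\xi_a)^{N_0N_a}\le\exp\Bigl(\tfrac12\lambda^4N_0^2\sum_aN_a^2\Bigr)=e^{o(N_0)},
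\]
because $\lambda^4N_0\sum_aN_a^2=O(n\log^2n/K^2)$. The other edges do not depend on $s$. Under $Q$, a procedure finds $\pm s$ with probability at most $2^{1-N_0}$. By the Cauchy--Schwarz inequality, its true probability of success is at most $(2^{1-N_0}e^{o(N_0)})^{1/2}$, which tends to zero.
\end{proof}

\section{Random dot product graphs}

We return to the proposal of \cite{lyzinski} to replace the latent distribution of a random dot product graph (RDPG) by point masses, and ask how many of them can be told apart. Let $\Omega\subset\Re^d$ be a compact convex set with nonempty interior such that $0<x^\top y<1$ for $x,y\in\Omega$. Let $F$ be a distribution on $\Omega$ with a continuous positive density $f$. A \emph{quantization} of $F$ is a sequence of models with $K$ equally likely blocks and $B_{kl}=(\Delta/n)\,\nu_k^\top\nu_l$, where $\nu_k\in\Omega$ and the empirical distribution of the $\nu_k$ converges weakly to $F$.

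Let $\varsigma_d$ be the largest number of balls per unit volume in a packing of $\Re^d$ by unit balls, so that $\varsigma_1=1/2$ and $\varsigma_2=1/\sqrt{12}$. Define
\[
\Sigma(x)=\int\frac{yy^\top}{x^\top y}\,dF(y),\qquad
K^*=\varsigma_d\Bigl(\frac\Delta{2\log n}\Bigr)^{d/2}\min_{x\in\Omega}\frac{\sqrt{\det\Sigma(x)}}{f(x)}.
\]

\begin{theorem}[RDPG]\label{t:rdpg}
Suppose that $\Delta/\log n\to\infty$, $\Delta^d\le n^{1-\eps}$ and $K/K^*\to\lambda\in(0,\infty)$. If $\lambda<1$, some quantization of $F$ with $K$ blocks can be perfectly clustered with probability tending to one. If $\lambda>1$, then for every such quantization and every procedure, this probability tends to zero.
\end{theorem}

\begin{proof}
Here constants may depend on $F$ and $\lambda$. Condition (A0) holds. Differentiating the angles with respect to $\nu_k$ shows that $D_{kl}$ is of order $\Delta\|\nu_k-\nu_l\|^2$, and that uniformly over pairs with $D_{kl}\le10\log n$,
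\[
D_{kl}=(1+o(1))\,\frac\Delta8\,(\nu_k-\nu_l)^\top\Sigma(\nu_k)(\nu_k-\nu_l).
\]
For $b\in(0,2)$, call a set of blocks \emph{$b$-separated} if its pairs have $D_{kl}\ge b\log n$. Near $x$, this asks for a packing by balls of radius $\sqrt{2b\log n/\Delta}$ in the metric $\Sigma(x)$. The largest $b$-separated set in a cube $Q$ containing $x$ therefore has
\begin{equation}\label{eq:pack}
\varsigma_d\Bigl(\frac\Delta{2b\log n}\Bigr)^{d/2}\sqrt{\det\Sigma(x)}\;|Q|
\end{equation}
points, up to a relative error that is small when $Q$ is small and much wider than $\sqrt{\log n/\Delta}$.

Let $\lambda<1$, and choose $b>1$ with $\lambda b^{d/2}<1$. Take a grid of cubes whose side tends slowly to zero. By \eqref{eq:pack}, each cube $Q\subset\Omega$ has room for $(1+o(1))KF(Q)$ points, even if a thin margin is left along its faces. We obtain a $b$-separated quantization with $K$ points. A volume bound shows that each $k$ has only $O(1)$ blocks $l$ with $D_{kl}\le10\log n$. All angles tend to zero, so $\alpha_{kl}^{n-1}\le e^{-(1-o(1))D_{kl}}$. By \eqref{eq:union}, $R\le n^{1-b+o(1)}$, and Theorem~\ref{t:main} applies.

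Let $\lambda>1$, and choose $b<1$ with $\lambda b^{d/2}>1$. Fix a small cube $Q\subset\Omega$ near a point where the minimum in $K^*$ is attained. It contains $(1+o(1))KF(Q)$ of the $\nu_k$, which exceeds \eqref{eq:pack} by a constant factor. Removing a maximal family of disjoint pairs with $D_{kl}<b\log n$ leaves a $b$-separated set, so this family has at least $K/C$ pairs. For these pairs $p_k/p_l\to1$ uniformly. The left side of the first inequality in \eqref{eq:elem} is then negligible compared with its right side, so $n|a_{kl}|=o(\log n)$. Now \eqref{eq:pair} gives $R=(n/K)\sum_ke_k\ge n^{1-b-o(1)}$, and Theorem~\ref{t:conv} applies.
\end{proof}

\section{Discussion}

Theorems~\ref{t:main} and~\ref{t:conv} reduce perfect clustering, for every matrix $B$, to a classical problem of testing among $K$ distributions. Under (A0), ignorance of the labels, the parameters and the number of blocks together costs only a factor $n^{o(1)}$. Theorem~\ref{t:sharp} shows that no such general reduction holds once $K$ is much larger than $\sqrt n\log n$, although it may still hold for particular families of models.

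Several questions remain. We have not decided what happens when $K=n^{1/2-o(1)}$ and $K=O(\sqrt n\log n)$, or everywhere in the window $R=n^{\pm o(1)}$. For blocks of very different sizes we do not claim that (A0) is best possible, though a single small community is known to bring a global obstruction of its own \cite{hwx}. Finally, the rule of Lemma~\ref{lem:robust} runs in polynomial time, and the cost of our procedure lies in the search for a labeling. It would be useful to know exactly for which matrices $B$ the adjacency spectral embedding can replace this search.

\end{document}
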